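\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\Var{{\rm Var}\,}
\def\Cov{{\rm Cov}\,}
\def\esp{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\bbz{\mathbb{Z}}

\title{Sharp Variance Bounds: Longest Common Subsequences\\ of Strongly and Oppositely Biased Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two independent binary words with $n$ i.i.d.\ letters each are considered, a one having probability $p$ in the first and a zero having probability $q$ in the second. For $0<p,q\le 10^{-6}$, the length of their longest common subsequences is shown to have mean $(p+q)n-O(1)$ and variance $(p(1-p)+q(1-q))n-O(\sqrt n)$. The Efron--Stein upper bound and the jackknife lower bound are thus both asymptotically attained on an open set of pairs of (distinct) laws. The proof also shows that Winkler's random sequences are compatible with positive probability at density $10^{-6}$, the threshold of G\'acs being $10^{-400}$. Finally, for some moderate opposite biases, the variance exceeds $9n/32$ for infinitely many $n$, so the bound $n/4$ of the uniform case does not extend to all pairs of binary laws.
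\end{abstract}

\section{Introduction and preliminary results}

We examine below how much room is left in the jackknife bounds on the variance of the length of longest common subsequences. Throughout, $(X_i)$ and $(Y_i)$ are two independent sequences of i.i.d.\ letters in $\{0,1\}$, with
\[
\pr(X_i=1)=p,\qquad \pr(Y_i=0)=q,\qquad v:=p(1-p)+q(1-q).
\]
The length of the longest common subsequences of $X_1\cdots X_n$ and $Y_1\cdots Y_n$ is written $LC_n$, and $\gamma(p,q):=\lim_n \esp LC_n/n$ is the Chv\'atal--Sankoff constant \cite{CS}.

View $S=LC_n$ as a function of $2n$ letters, and let $S^{i_1,\dots,i_k}$ be its value once the letters $i_1,\dots,i_k$ have been resampled. As in \cite{BLZ,DH}, set
\[
B_k:=\esp\, S\left(S^{i_1,\dots,i_{k-1}}-S^{i_1,\dots,i_k}\right),\qquad 1\le k\le 2n,
\]
where $(i_1,\dots,i_{2n})$ is an independent uniform permutation. The $B_k$'s are non-increasing and add up to $\Var S$. Moreover, $2nB_1$ is the Efron--Stein bound, while $2nB_{2n}$ is the variance of the orthogonal projection of $S$ onto the sums of functions of a single letter (see \cite{BH} and \cite[Section 1]{DH}). Since one letter changes $LC_n$ by at most one,
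\begin{equation}\label{sandwich}
2nB_{2n}\le \Var LC_n\le 2nB_1\le vn.
\end{equation}
The upper bound goes back to Steele \cite{St}. Deslandes and Houdr\'e \cite[Section 4]{DH} halve it when $B_{2n}=0$, which gives $\Var LC_n\le n/4$ for $p=q=1/2$. They also use the left-hand inequality to simplify and extend the linear lower bounds of \cite{BM,LM,HM,HL}. These results give the order of the variance but not its constant. To the best of our knowledge, neither that constant nor $\gamma(p,q)$ has been evaluated for any $(p,q)\in(0,1)^2$.

Our main result evaluates both on an open set, and shows that there none of the inequalities in \eqref{sandwich} can be improved by a constant factor. Let
\[
\xi_i:=X_i,\qquad \eta_i:=1-Y_i,\qquad N_n:=\sum_{i=1}^n(\xi_i+\eta_i).
\]

\begin{thm}\label{main}
There is an absolute constant $C$ such that, for all $0<p,q\le10^{-6}$ and all $n\ge1$,
\begin{equation}\label{defect}
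\pr(LC_n=N_n)\ge 0.99\qquad\text{and}\qquad \esp(N_n-LC_n)^2\le C^2.
\end{equation}
Consequently, for such $p$ and $q$:
\begin{enumerate}[label=(\roman*)]
\item $(p+q)n-C\le\esp LC_n\le (p+q)n$, and so $\gamma(p,q)=p+q$;
\item $2nB_{2n}\ge vn-2C\sqrt{vn}$ and $\Var LC_n\le 2nB_{2n}+C^2$;
\item $(LC_n-(p+q)n)/\sqrt{vn}$ converges in law to a standard normal random variable.
\end{enumerate}
\end{thm}

A weaker form of this phenomenon persists at moderate biases, where it produces a large variance.

\begin{thm}\label{moderate}
There exists $s\in[0.14,0.25]$ such that, when $p=q=s$,
\[
\limsup_{n\to\infty}\frac{\Var LC_n}{n}\ge\limsup_{n\to\infty}2B_{2n}>\frac{9}{32}>\frac14 .
\]
\end{thm}

Theorem \ref{main} rests on a percolation model. Extend $\xi$ and $\eta$ to i.i.d.\ sequences indexed by $\bbz$. The three oriented edges entering $(i,j)\in\bbz^2$ are declared open as follows: the one from $(i-1,j)$ if $\xi_i=0$, the one from $(i,j-1)$ if $\eta_j=0$, and the one from $(i-1,j-1)$ if $\xi_i\eta_j=0$. We write $(x,y)\to(x',y')$ if an open oriented path joins these two points. The model is symmetric in the two sequences, and turning ones into zeros never closes an edge.

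\begin{lem}\label{path}
One always has $LC_n\le N_n$. If $(x,y)\to(x',y')$, with both points in $[0,n]^2$, then
\[
N_n-LC_n\le 2n-(x'-x)-(y'-y).
\]
\end{lem}
\begin{proof}
A common subsequence has at most $\sum_{i=1}^n\xi_i$ ones and at most $\sum_{i=1}^n\eta_i$ zeros. Along an open path, each $\xi_i=1$ with $x<i\le x'$ is read by a diagonal edge with $\eta_j=0$, and then $X_i=Y_j=1$. Likewise each $\eta_j=1$ with $y<j\le y'$ gives a pair $X_i=Y_j=0$. These pairs are distinct and form a common subsequence.
\end{proof}

\section{Connections with compatible sequences}

Winkler calls two infinite binary sequences \emph{compatible} if zeros can be deleted from them in such a way that they never show a one at the same position. G\'acs \cite{G} proved that two independent Bernoulli sequences of small enough density are compatible with positive probability. The threshold reported there is $10^{-400}$, whereas simulations point to about $0.3$. Basu and Sly \cite{BS} gave another proof, for a sufficiently small density; see also \cite{KLSV} for the case of one deterministic sequence. Compatibility amounts to the existence of an infinite open path. We need paths with both endpoints prescribed, and obtain them at an explicit density.

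In this section logarithms are in base $2$, and
\[
\rho_k:=2^{k+6},\qquad \ell_0:=2^{20},\qquad \ell_{k+1}:=\rho_k^{10}\ell_k .
\]

\begin{thm}\label{perc}
Let $p=q=10^{-6}$. One can associate to each binary sequence a set of integers, called \emph{clean}, in such a way that:
\begin{enumerate}[label=(\roman*)]
\item if $x<x'$ are clean for $\xi$, $y<y'$ are clean for $\eta$, and $3/5\le (y'-y)/(x'-x)\le5/3$, then $(x,y)\to(x',y')$;
\item for either sequence, a given integer is clean with probability at least $0.9975$, and $\ell_k$ given consecutive integers contain no clean point with probability at most $2\ell_{k+1}^{-7/3}$.
\end{enumerate}
\end{thm}

\begin{cor}
If $0<p,q\le10^{-6}$, then $(\xi_i)_{i\ge1}$ and $(\eta_i)_{i\ge1}$ are compatible with probability at least $0.99$.
\end{cor}
\begin{proof}
By monotonicity and Theorem \ref{perc}, $\pr((0,0)\to(n,n))\ge0.99$ for each $n$. So, with probability at least $0.99$, this event occurs for infinitely many $n$, and K\"onig's lemma provides an infinite open path. Delete the zeros read by its horizontal and vertical edges.
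\end{proof}

The architecture of the proof comes from \cite{G}: a hierarchy of walls, holes and clean points, the declaration of a lack of holes as a new wall, and a logarithmic discount when two walls are merged. Three devices keep our version short and quantitative. Holes are required for all possible shapes of light walls at once, so that each obstacle is a property of a single sequence. All the events involved are monotone, so that Harris' inequality \cite{Ha} applies. Finally, at the first scale the ones of each sequence are absorbed in the long runs of zeros of the other, which makes the initial obstacles very rare.

\subsection{Walls and clean points}

Intervals are intervals of integers, and $|[x,x']|:=x'-x$. Set
\[
T_k:=10(k+6)^2\quad(k\ge-1),\qquad w_k:=\rho_k^6\ell_k,\qquad D_k:=\rho_k^9\ell_k .
\]
Since $\log\ell_{k+1}=5k^2+65k+80$, for all $k\ge0$,
\begin{equation}\label{num1}
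\log\ell_{k+1}\le\tfrac35T_k,\quad \log(3\ell_k)\le\tfrac12T_k,\quad 2T_k-\log\ell_{k+1}\ge T_{k+1},\quad 2T_{k-1}-\log\ell_{k+1}\ge T_k+60,
\end{equation}
\begin{equation}\label{num2}
T_{k+1}-T_{k-1}=40\log\rho_k,\quad T_k-T_{k-1}\le20\log\rho_k,\quad T_k+130\le T_{k+1}\le\min\left(\tfrac{11}8T_k,\,2^{k+9}\right).
\end{equation}

The definitions which follow apply to any $\omega\in\{0,1\}^{\bbz}$. Let $b:=2^{19}$. A multiple $z$ of $b$ is a \emph{seed of level $0$} if $\omega$ has at least $210$ ones in the block $(z,z+b]$; otherwise this block is \emph{good}. Seeds of level $k+1$ are defined in the next subsection, from the objects of level $k$.

Assume that the seeds of levels $0,\dots,k$ are defined. If $x$ is one of them, let $W_k(x):=T_j$, where $j\le k$ is the largest level at which $x$ is a seed. For a nonempty set $A=\{x_1<\dots<x_r\}$ of such seeds, and for an interval $I$, let
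\[
h_k(A):=\sum_{i=1}^rW_k(x_i)-\sum_{i=1}^{r-1}\log(x_{i+1}-x_i),\qquad Q_k(I):=\max_{A\subset I}h_k(A).
\]
Both quantities are non-decreasing in $k$. A \emph{$k$-wall} is a set $A$ of diameter at most $\ell_k$ with $h_k(A)\ge T_k$. An interval is \emph{$k$-free} if no $k$-wall is a subset of it. A seed of level $k$ is by itself a $k$-wall. Also, by \eqref{num1}, if $A$ and $A'$ are $k$-walls, then
\begin{equation}\label{merge}
\max A<\min A'\ \text{ and }\ {\rm diam}(A\cup A')\le\ell_{k+1}\quad\Longrightarrow\quad A\cup A'\text{ is a $(k+1)$-wall}.
\end{equation}

Let $R:=1200$. An integer $x$ is \emph{$0$-clean} if $\omega$ vanishes on $(x-R,x+R]$ and $b\lfloor x/b\rfloor$ is not a seed of level $0$. It is \emph{$(k+1)$-clean} if it is $k$-clean and $[x-D_k,x+D_k]$ is $k$-free. It is \emph{clean} if it is $k$-clean for every $k$.

\begin{lem}\label{cleanpt}
A $k$-free interval with $\ell_k$ points contains a $k$-clean point.
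\end{lem}
\begin{proof}
A good block has a run of at least $(b-209)/210>2R$ zeros, hence a $0$-clean point at distance at least $R$ from both its ends. This settles $k=0$, as $\ell_0=2b$. In a $(k+1)$-free interval with $\ell_{k+1}$ points, take two disjoint subintervals with $2D_k+\ell_k$ points each. By \eqref{merge}, one of them is $k$-free. Its middle $\ell_k$ points contain a $k$-clean point, which is then $(k+1)$-clean.
\end{proof}

\subsection{Pieces and holes}

Let $J$ be an interval with $(k+1)$-clean endpoints, and let $U$ be the union of the $k$-walls contained in $J$. The points of $U$ are at distance more than $D_k-\ell_k$ from the endpoints of $J$. Split $U$ into groups by cutting it at each gap larger than $2\ell_k$. If a group has extreme points $g\le g'$, then $[g-\ell_k,g-1]$ and $[g'+1,g'+\ell_k]$ lie in $J\setminus U$, and so are $k$-free. Let $a$ and $a'$ be their leftmost $k$-clean points. The intervals $[a,a']$ so obtained are the \emph{$k$-pieces} of $J$. A $k$-piece $I$ is \emph{light} if $|I|\le4\ell_k$ and $Q_k(I)<T_{k+1}$.

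\begin{lem}\label{pieces}
Let $I_1,\dots,I_r$ be the $k$-pieces of $J$.
\begin{enumerate}[label=(\roman*)]
\item They are disjoint and at distance at least $D_k/2$ from the endpoints of $J$. Any subinterval of $J$ avoiding their interiors is $k$-free.
\item $Q_k(I_i)\ge T_k$ and $|I_i|\le8\ell_kQ_k(I_i)/T_k$.
\item If $J$ is $(k+1)$-free, they are light and at mutual distance at least $\ell_{k+1}/2$.
\item If $J$ is itself a $(k+1)$-piece, $r\ge1$ and $Q:=Q_{k+1}(J)$, then
\[
\sum_{i=1}^rQ_k(I_i)\le Q+\frac{8Q}{T_{k+1}}+(r-1)\log\ell_{k+1}\qquad\text{and}\qquad\sum_{i=1}^rQ_k(I_i)\le3Q.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) is clear from the construction. For (ii), let $I$ be a piece, and let $A_1\subset J$ be a $k$-wall through the first point of its group. Given $A_j$, let $z$ be the first point of the group beyond $\max A_j+\ell_k$, if there is one, and let $A_{j+1}\subset J$ be a $k$-wall through $z$. Then $z\le\max A_j+3\ell_k$, so
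\[
\max A_j<\min A_{j+1}\le\max A_j+3\ell_k,\qquad \max A_{j+1}\le\max A_j+4\ell_k .
\]
If this stops at $A_t$, then $|I|\le4t\ell_k$ and $Q_k(I)\ge tT_k-(t-1)\log(3\ell_k)\ge (t+1)T_k/2$, whence (ii).

If $J$ is $(k+1)$-free, \eqref{merge} forces $t=1$, so $|I|\le4\ell_k$, and then $Q_k(I)<T_{k+1}$ since $I$ contains no $(k+1)$-wall. By \eqref{merge} again, two pieces are at distance at least $\ell_{k+1}-8\ell_k$. This gives (iii).

For (iv), take the union of sets attaining the $Q_k(I_i)$. The $r-1$ gaps $d_i$ between these sets satisfy $\log d_i\le\log\ell_{k+1}+d_i/\ell_{k+1}$, and $\sum d_i\le|J|\le8\ell_{k+1}Q/T_{k+1}$ by (ii). This is the first inequality. The second follows, since $(r-1)\log\ell_{k+1}\le\frac35\sum_i Q_k(I_i)$.
\end{proof}

A $k$-piece $I=[x,x+m]$ has $k$-clean endpoints, so it has $(k-1)$-pieces, which have $(k-2)$-pieces, and so on down to level $0$. The \emph{skeleton} $\Sigma$ of $I$ is the set of triples $(j,a-x,a'-x)$, where $[a,a']$ runs over the $j$-pieces of this tree, $I$ included. By induction, using Lemma \ref{pieces}(iv), $\Sigma$ has at most $4^kQ_k(I)/T_0$ elements.

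Call a skeleton of level $k$ \emph{light} if it is the skeleton of a light $k$-piece of some sequence. Its triples are chosen among $(k+1)(4\ell_k+1)^2\le2^{2T_k}$ possibilities. Since $2T_k4^kT_{k+1}/T_0\le2^{4k+11}$,
\begin{equation}\label{count}
\text{there are at most }2^{2^{4k+11}}\text{ light skeletons of level }k.
\end{equation}

To the skeleton $\Sigma$ of a piece of length $m$, and to $y\in\bbz$, we now attach a set of sequences $O(\Sigma,y)$. These sequences are said to have a \emph{hole} for $\Sigma$ on $[y,y+m]$.

At level $0$, we require that $y$ and $y+m$ be $0$-clean, and that the sequence vanish on $(y,y+m]$.

At level $k+1$, let the $k$-pieces recorded in $\Sigma$ have skeletons $\Sigma_1,\dots,\Sigma_r$, $r\ge0$, and start at the offsets $o_1,\dots,o_r$. We first require that
\begin{equation}\label{frame}
y\text{ and }y+m\text{ are $(k+1)$-clean, and }[y,y+m]\text{ is $k$-free}.
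\end{equation}
If $r=1$ and the single $k$-piece has length at most $\rho_k^2\ell_k$, we call $\Sigma$ \emph{mobile}, and further require
\begin{equation}\label{mobile}
O(\Sigma_1,\,y+o_1+2j\rho_k^2\ell_k)\quad\text{for at least one integer }0\le j<\rho_k^3 .
\end{equation}
The shifts in \eqref{mobile} are smaller than $D_k/8$, so these holes lie in $[y,y+m]$. If $\Sigma$ is not mobile, we require instead $O(\Sigma_i,y+o_i)$ for every $i\le r$.

The inductive definition can now be closed. A multiple $z$ of $w_k$ is a \emph{seed of level $k+1$} if, for some light skeleton $\Sigma$ of level $k$, the sequence belongs to none of the sets
\begin{equation}\label{lanes}
O(\Sigma,\,z+\ell_k+8j\ell_k),\qquad 0\le j<\rho_k^6/8 .
\end{equation}

The following facts are immediate by induction. Being a seed is an increasing event, while being free, being clean and having a hole are decreasing events. Whether $x$ is $k$-clean depends only on the letters in $(x-\ell_k,x+\ell_k]$, and a hole of level $k$ on $[y,y+m]$ depends only on those in $(y-\ell_k,y+m+\ell_k]$. Whether $z$ is a seed of level $k+1$ depends only on the letters in $(z,z+w_k]$. In particular, for i.i.d.\ letters, the events in \eqref{mobile} are independent, so are those in \eqref{lanes}, and so are the seeds of any one level.

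\subsection{Construction of open paths}

Let $c_0:=1/2$ and $c_{k+1}:=c_k+2/\rho_k$, so that $c_k<9/16$. The \emph{slope} of a rectangle $[x,x']\times[y,y']$, with $x<x'$, is $(y'-y)/(x'-x)$. Properties of its first side refer to $\xi$, and those of its second side to $\eta$. The next statement is deterministic.

\begin{prop}\label{det}
For every $k\ge0$ and all sequences $\xi,\eta$:
\begin{enumerate}
\item[$(a_k)$] if both sides of $[x,x']\times[y,y']$ are $k$-free with $k$-clean endpoints, and its slope is in $[c_k,1/c_k]$, then $(x,y)\to(x',y')$;
\item[$(b_k)$] if $[x,x+m]$ is a $k$-piece for $\xi$ with skeleton $\Sigma$, and $\eta\in O(\Sigma,y)$, then $(x,y)\to(x+m,y+m)$; the same holds with the roles of the two sequences exchanged.
\end{enumerate}
\end{prop}
\begin{proof}
\emph{Level $0$.} For $(b_0)$, follow the diagonal. For $(a_0)$, consider first a rectangle whose sides have $0$-clean endpoints and contain at most $R$ ones each, and assume that both sides have length at least $R$. Read $\xi$ up to $x'-R$, using a horizontal edge for each zero and a diagonal edge for each one. This only consumes letters of $\eta$ in $(y,y+R]$, which are zeros. Then read $\eta$ up to $y'$ in the same manner, consuming zeros of $\xi$ in $(x'-R,x']$, and finish horizontally. If instead one side is shorter than $R$ and the slope is in $[1/2,2]$, then both sides are shorter than $2R$ and contain only zeros. In either case $(x,y)\to(x',y')$.

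Now take a rectangle as in $(a_0)$. All the blocks containing letters of its sides are good. Let $e:=\lfloor x'/b\rfloor-\lfloor x/b\rfloor$ and $f:=\lfloor y'/b\rfloor-\lfloor y/b\rfloor$, with, say, $e\ge f$. The slope condition gives $e\le2f+2$. Five good blocks contain at most $1045\le R$ ones, so the previous paragraph applies if $f\le1$. If $f\ge2$, then $f\le e\le4f$. We may thus choose, on each side, $f-1$ intermediate blocks so that consecutive block indices (those of the endpoints included) differ by at least $1$ and at most $4$. In each chosen block, take a $0$-clean point at distance at least $R$ from its ends. The previous paragraph applies to the $f$ successive rectangles so obtained.

Assume from now on that $(a_k)$ and $(b_k)$ hold.

\emph{Proof of $(b_{k+1})$.} Cross each $k$-piece of $[x,x+m]$ through the hole which $O(\Sigma,y)$ provides for it, using $(b_k)$. By Lemma \ref{pieces}(i) and \eqref{frame}, the rectangles before, between and after these crossings have $k$-free sides with $k$-clean endpoints. Their slopes equal $1$, or lie in $[3/4,5/4]$ in the mobile case. So $(a_k)$ applies to them.

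\emph{Proof of $(a_{k+1})$.} Drop the index $k$ from $\rho,\ell,w,D$, and let $d:=4\rho w$. By Lemma \ref{pieces}(iii), the $k$-pieces of both sides are light and at mutual distance at least $\ell_{k+1}/2$. Call $[z,z+w]$, $z\in w\bbz$, a \emph{cell}. Neither side contains a seed of level $k+1$. Hence every cell within one side contains a hole for each $k$-piece of the other side.

We use twice the following observation. Let the diagonal of a rectangle be the graph of the affine map $\phi$, with slope in $[c,1/c]$, $1/2\le c<1$. Let $[a_i,a_i']$ be subintervals of its first side, of length at most $4\ell$, at distance at least $G$ from one another and from the endpoints. Let $|y_i-\phi(a_i)|\le E$ and $y_i':=y_i+a_i'-a_i$. The points $(a_i,y_i)$ and $(a_i',y_i')$ are within vertical distance $E+4\ell$ of the diagonal. So, if
\begin{equation}\label{steer}
2(E+4\ell)/G\le1/\rho,
\end{equation}
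then the rectangles before, between and after the squares $[a_i,a_i']\times[y_i,y_i']$ have slopes in $[c',1/c']$, where $c':=c-1/\rho$.

We first cross the $k$-pieces of $\eta$, applying the observation with the axes exchanged and $G=D/2$. For such a piece $[a_i,a_i']$, take two cells containing respectively $\phi(a_i)-2d$ and $\phi(a_i)+2d$. Both lie in $[x,x']$, because $2d+w\le G/2$. One of them is at distance at least $d$ from all the $k$-pieces of $\xi$. Indeed, a single piece is too short to come within $d$ of both cells, and two distinct pieces are more than $7d$ apart. Choose the hole in that cell. Then $E+4\ell\le3d$, and \eqref{steer} holds since $12d/D=48/\rho^2\le1/\rho$.

Each remaining rectangle has sides with $k$-clean endpoints, and its second side is $k$-free. The $k$-pieces of $\xi$ meeting its first side lie inside that side, at distance at least $d$ from the endpoints. Apply the observation to this rectangle with $G=d$, choosing for $[a_i,a_i']$ a hole of $\eta$ in a cell containing $\phi(a_i)$. This cell lies in the second side because $w\le d/2$. Now $E=w$, and \eqref{steer} holds again.

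All the chosen holes are crossed by $(b_k)$. The rectangles left over have $k$-free sides with $k$-clean endpoints, and slopes in $[c_k,1/c_k]$. They are crossed by $(a_k)$.
\end{proof}

\subsection{On the probabilities of walls and holes}

Let now the letters be i.i.d.\ Bernoulli with parameter $10^{-6}$. Let $\pi_k$ be the largest probability that a given integer is a seed of level $k$. Let $\theta_k$ be the largest probability that a given integer is the first point of some $k$-wall. For a piece $I$ of an arbitrary fixed sequence, with skeleton $\Sigma$, let
\[
\kappa(I):=\sup_{y\in\bbz}\,\left(-\log\pr(O(\Sigma,y))\right).
\]
Finally, let $\varepsilon_0:=1/32$ and $\varepsilon_{k+1}:=\varepsilon_k(1+10/T_{k+1})$, so that $1/32\le\varepsilon_k\le e^{1/6}/32<1/20$.

\begin{prop}\label{prob}
For every $k\ge0$ and every $k$-piece $I$,
\begin{align}
\pi_k&\le2^{-2^{k+1}(2T_k+k+3)},\label{seed}\\
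\theta_k&\le2^{-2T_k}\le\ell_{k+1}^{-10/3},\label{wall}\\
\kappa(I)&\le\varepsilon_k\left(Q_k(I)-T_{k-1}\right).\label{hole}
\end{align}
\end{prop}
\begin{proof}
\emph{From seeds to walls.} Assume \eqref{seed} at the levels $0,\dots,k$. Let $x_1<\dots<x_r$ and $j_1,\dots,j_r\le k$. Use independence within each level, and H\"older's inequality with exponent $2^{j+1}$ for the level $j$. The probability that every $x_i$ is a seed of level $j_i$ is then at most $\prod_i2^{-2T_{j_i}-j_i-3}$. Such a configuration of seeds can account for a $k$-wall only if
\[
1\le2^{-2T_k}\prod_{i=1}^r2^{2T_{j_i}}\prod_{i=1}^{r-1}(x_{i+1}-x_i)^{-2}.
\]
Fix $x_1$, and sum over $r$, the levels and the gaps. Since $\sum_{j\ge0}2^{-j-3}=1/4$ and $\sum_{d\ge1}d^{-2}<2$,
\[
\theta_k\le2^{-2T_k}\sum_{r\ge1}4^{-r}2^{r-1}\le2^{-2T_k}.
\]
With \eqref{num1}, this is \eqref{wall}. It follows that, for every $y$,
\begin{equation}\label{unclean}
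\pr(y\text{ is not $(k+1)$-clean})\le2R\cdot10^{-6}+\pi_0+\sum_{j\le k}(2D_j+1)\theta_j\le0.0025 .
\end{equation}
It remains to prove \eqref{seed} and \eqref{hole}, which is done by induction.

\emph{Level $0$.} As $10^{-6}b<0.525$, we have $\pi_0\le(0.525e/210)^{210}\le2^{-1470}$, while \eqref{seed} asks for $2^{-1446}$. Next, let the group defining a $0$-piece $I$ consist of $r$ seeds. Then $|I|\le2^{21}r$ and $Q_0(I)\ge360r-21(r-1)$, so $Q_0(I)-T_{-1}\ge110r$. By Harris' inequality,
\[
\kappa(I)\le-2\log(0.9975)-2^{21}r\log(1-10^{-6})\le3.1r\le 110r/32 .
\]

\emph{Seeds of level $k+1$.} By \eqref{hole} and \eqref{num2}, each of the independent events in \eqref{lanes} has probability at least $2^{-(T_{k+1}-T_{k-1})/20}=\rho_k^{-2}$. So, by \eqref{count},
\[
\pi_{k+1}\le2^{2^{4k+11}}\exp(-\rho_k^4/8)\le2^{-2^{4k+20}}.
\]
This gives \eqref{seed} at level $k+1$, since $2^{k+2}(2T_{k+1}+k+4)\le2^{2k+13}$.

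\emph{Holes of level $k+1$.} Let $I$ be a $(k+1)$-piece, with $k$-pieces $I_1,\dots,I_r$. Let $Q:=Q_{k+1}(I)$ and $u:=Q/T_{k+1}\ge1$. By the definition of $\varepsilon_{k+1}$, it is enough to show that
\begin{equation}\label{goal}
\kappa(I)/\varepsilon_k\le Q-T_k+10(u-1).
\end{equation}
By Harris' inequality and \eqref{unclean}, the event \eqref{frame} has probability at least $0.9975^2(1-\theta_k)^{|I|+1}$. This is at least $2^{-2\varepsilon_ku}$, by \eqref{wall} and since $|I|\le8\ell_{k+1}u$.

Suppose that the skeleton of $I$ is not mobile. Harris' inequality and the induction hypothesis give
\[
\kappa(I)/\varepsilon_k\le2u+\sum_{i=1}^r\left(Q_k(I_i)-T_{k-1}\right).
\]
If $r=0$, \eqref{goal} follows from $Q-T_k\ge130$. If $r\ge2$, note that \eqref{num1} implies $\log\ell_{k+1}\le T_{k-1}$. By Lemma \ref{pieces}(iv) and \eqref{num1}, the right-hand side is then at most
\[
Q+10u+(r-1)\log\ell_{k+1}-rT_{k-1}\le Q+10u+\log\ell_{k+1}-2T_{k-1}\le Q-T_k+10u-60 .
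\]
If $r=1$, it is at most $Q-T_k+2u+20\log\rho_k$. In that case $|I_1|>\rho_k^2\ell_k$, so $u\ge\rho_k^2/11$ by Lemma \ref{pieces}(ii) and \eqref{num2}. Hence $20\log\rho_k\le8u-10$, and \eqref{goal} holds again.

Suppose finally that the skeleton is mobile. The union of the $\rho_k^3$ independent events in \eqref{mobile} is decreasing, and has probability at least $\frac12\min(1,\rho_k^32^{-\kappa(I_1)})$. Therefore, using $20\le1/\varepsilon_k\le32$ and \eqref{num2},
\[
\kappa(I)/\varepsilon_k\le2u+32+\max\left(0,\,Q-T_{k-1}-60\log\rho_k\right)\le2u+32+(Q-T_k-130),
\]
which implies \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{perc}]
For (i), take $k$ so large that $D_k$ exceeds both $x'-x$ and $y'-y$. As $x$ and $y$ are $(k+1)$-clean, both sides are $k$-free, and $(a_k)$ applies. The first half of (ii) is \eqref{unclean}, with $k\to\infty$. For the second half, let $I$ have $\ell_k$ points. If the $D_j$-neighborhood of $I$ is $j$-free for every $j\ge k$, then Lemma \ref{cleanpt} gives a $k$-clean point in $I$, and this point is clean. By \eqref{wall}, this condition fails with probability at most $\sum_{j\ge k}\ell_{j+1}\theta_j\le2\ell_{k+1}^{-7/3}$.
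\end{proof}

\section{Applications to the variance of $LC_n$}

\subsection{On the exact asymptotics under strong opposite biases}

\begin{proof}[Proof of Theorem \ref{main}]
Couple $(\xi,\eta)$ with a pointwise larger pair of independent sequences of density $10^{-6}$. Paths open for the larger pair are open for $(\xi,\eta)$, and ``clean'' refers below to the larger pair. With probability at least $0.99$, the integers $0$ and $n$ are clean for both sequences. Then $(0,0)\to(n,n)$, and $LC_n=N_n$ by Lemma \ref{path}.

Next, let $n\ge5\ell_k$. Outside an event of probability at most $8\ell_{k+1}^{-7/3}$, each sequence has a clean point in $[0,\ell_k-1]$ and one in $[n-\ell_k+1,n]$. The resulting slope is in $[3/5,5/3]$, so $N_n-LC_n\le4\ell_k$ by Theorem \ref{perc} and Lemma \ref{path}. If $n<5\ell_k$, then trivially $N_n-LC_n\le10\ell_k$. Hence $\pr(N_n-LC_n>10\ell_k)\le8\ell_{k+1}^{-7/3}$ for all $n$ and $k$, and
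\[
\esp(N_n-LC_n)^2\le100\ell_0^2+800\sum_{k\ge0}\ell_{k+1}^{-1/3}=:C^2<+\infty .
\]
This proves \eqref{defect}. Part (i) follows since $0\le N_n-LC_n$, and (iii) follows from the central limit theorem for $N_n$.

For (ii), let $\Pi$ be the orthogonal projection onto the centered sums of functions of a single letter. Then $\Pi N_n=N_n-\esp N_n$ has norm $\sqrt{vn}$, while $\|\Pi(N_n-LC_n)\|_2\le C$. Thus
\[
2nB_{2n}=\|\Pi LC_n\|_2^2\ge vn-2C\sqrt{vn}.
\]
Finally, $LC_n-\esp LC_n-\Pi LC_n$ is an orthogonal projection of $LC_n-N_n$. Its squared norm, which is $\Var LC_n-2nB_{2n}$, is therefore at most $C^2$.
\end{proof}

\subsection{A lower bound under moderate biases}

Let now $p=q=s$. At larger densities we no longer know how to match all the ones of $\xi$ and $\eta$, but a greedy rule matches most of them.

\begin{prop}\label{greedy}
For $0<s<1$, let $\varphi(s):=\prod_{j\ge1}\left(1-(1-s)^j\right)$. Then $2s(1-\varphi(s))\le\gamma(s,s)\le2s$.
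\end{prop}
\begin{proof}
The upper bound follows from Lemma \ref{path}. For the lower one, read $\xi$ and $\eta$ from left to right. Let $a$ and $a'$ be the numbers of unread zeros preceding the next one in each sequence. At each step, select the sequence with the smaller number, breaking ties with a fair coin, and read it up to and including its next one. If $M:=\max(a,a')\ge1$, read one zero of the other sequence and pair it with this one. If $M=0$, this one is left unpaired. As in Lemma \ref{path}, the pairs form a common subsequence.

The $t$-th step reveals a new run of zeros, of length $G_t$. The $G_t$'s are i.i.d., with $\pr(G_t\le j)=1-(1-s)^{j+1}$, and $M_t=\max(M_{t-1}-1,G_t)$. So $(M_t)$ is an irreducible Markov chain, and
\[
\pr(M_t=0)=\pr(M_0\le t)\prod_{j=1}^t\left(1-(1-s)^j\right)\xrightarrow[t\to\infty]{}\varphi(s)>0 .
\]
The chain is thus positive recurrent, and spends a proportion $\varphi(s)$ of its time at $0$. The excursions of the procedure from the state $a=a'=0$ are i.i.d., and their law is symmetric in the two sequences. By the law of large numbers, almost surely, $t$ steps produce $(1-\varphi(s))t+o(t)$ pairs and read $t/2+o(t)$ ones in each sequence. They therefore read $t/(2s)+o(t)$ letters in each sequence. So $\liminf_n LC_n/n\ge2s(1-\varphi(s))$ almost surely, and Fatou's lemma concludes.
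\end{proof}

The passage from the mean to the variance follows the method of \cite[Theorem 4.1]{DH}.

\begin{proof}[Proof of Theorem \ref{moderate}]
Write $s=\sin^2\vartheta$ and $f_n(\vartheta):=\esp LC_n/n$. Differentiating the product measure gives $\Cov(LC_n,N_n)=s(1-s)\frac{\rm d}{{\rm d}s}\esp LC_n$. By the Cauchy--Schwarz inequality,
\[
2nB_{2n}=\|\Pi LC_n\|_2^2\ge\frac{\Cov(LC_n,N_n)^2}{2ns(1-s)}=\frac n8f_n'(\vartheta)^2 .
\]
In particular $|f_n'|\le2$, by \eqref{sandwich}. The product of the first nine factors of $\varphi(1/4)$ is $0.0195\ldots$, so Proposition \ref{greedy} gives $\gamma(1/4,1/4)\ge0.49$. By the reverse Fatou lemma,
\[
\int_{\pi/8}^{\pi/6}\limsup_{n\to\infty}f_n'(\vartheta)\,{\rm d}\vartheta\ge0.49-2\sin^2\frac\pi8>0.197>\frac32\cdot\frac{\pi}{24}.
\]
So $\limsup_nf_n'(\vartheta)>3/2$ for some $\vartheta\in[\pi/8,\pi/6]$. For this $\vartheta$, we have $s\in[0.14,0.25]$ and $\limsup_n2B_{2n}>9/32$.
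\end{proof}

\begin{rem}
\begin{enumerate}[label=(\roman*)]
\item The function $s\mapsto\gamma(s,s)$ equals $2s$ on $(0,10^{-6}]$, whereas $\gamma(1/2,1/2)<0.8263$ by \cite{Lu}. It is therefore not real analytic on $(0,1)$. In this sense, the longest common subsequence problem has a phase transition in the laws of the letters.
\item The two words have the same law exactly when $p+q=1$, and our results say nothing about that case. They do not conflict with the upper bounds of \cite[Section 4.1]{DH}. They show that neither the gain of a constant factor over $vn$, nor the bound $n/4$, holds for all pairs of non-degenerate binary laws.
\end{enumerate}
\end{rem}

\end{document}
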